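# Sharp Radius-Margin Bounds for Ensembles of Subsampled Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far radius-margin bounds for ensembles of kernel machines can be improved. Let the data be separable with radius $D$ and margin $\rho$. Average hard margin support vector machines, without threshold, over all subsamples of $m\le(\ell+1)/2$ out of $\ell$ training points. We prove that the expected error is at most $(1+1/\ell)D^2/(4\rho^2m)$. This is about a quarter of the classical bound for one member of the ensemble. For half-samples it is about half of the classical bound for the machine trained on all the data. An example with a Gaussian kernel in high dimension shows that the constant $1/4$ is exact when $1\ll D^2/\rho^2\ll m$. On that example no choice of concave cost function, regularization or nonnegative combining coefficients does better, unless the number of machines is exponential in $D^2/\rho^2$. For the squared hinge loss, the restriction to half of the data is also sharp.

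## 1. Introduction

Support vector machines (SVM) (Vapnik, 1998) are often combined with bagging (Breiman, 1996): many machines are trained on subsamples and their outputs are averaged. Evgeniou, Perez-Breva, Pontil and Poggio (2000) bounded the cross-validation error of such ensembles in terms of the radius $D$ of the data and the margin $\rho$. They asked how their bounds are related to the variance of the machines, and when an ensemble is better than a single machine. Later work studied the stability of these ensembles (Evgeniou et al., 2004; Elisseeff et al., 2005) and measured their bias and variance (Valentini & Dietterich, 2003).

Write $k=D^2/\rho^2$. For separable data and $\ell$ training points, the optimal order of the error is $k/\ell$. The SVM attains it in expectation (Vapnik, 1998; Hanneke & Kontorovich, 2019) and with high probability (Hanneke & Kontorovich, 2026). Bagging attains optimal orders in related settings (Larsen, 2023; Montasser, 2026). What remains is the constant, and it is on this scale that an ensemble has to be compared with a single machine.

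We consider the machines of Evgeniou et al. (2000),

$$f(\mathbf x)=\sum_i\alpha_iy_iK(\mathbf x_i,\mathbf x),\tag{1}$$

where $y_i=\pm1$ and the coefficients solve

$$\max_\alpha\ \sum_iS(\alpha_i)-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}\quad\text{subject to } 0\le\alpha_i\le C.\tag{2}$$

Here $K_{ij}=K(\mathbf x_i,\mathbf x_j)$, the cost function $S$ is concave, and any threshold is part of the kernel. The hard margin SVM is the case $S(\alpha)=\alpha$, $C=\infty$.

We first bound the error of bagged hard margin SVMs on separable data by the variance of a single machine. For subsamples of size $m\le(\ell+1)/2$ this gives $(1+1/\ell)k/(4m)$. We then construct an example which shows that the constant $1/4$ is exact when $1\ll k\ll m$. The example also applies to all nonnegative combinations of subexponentially many machines (2) that share its kernel and have subsamples of size between $m/2$ and $m$. Next we treat ensembles of few machines and larger subsamples. Finally we obtain a randomized classifier with expected error at most $k/(4\ell)$ for odd $\ell$. This halves the best guarantee we know for any learner, and is asymptotically within a factor $e/2$ of the lower bound for all learners.

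## 2. Generalization Performance of Bagged Kernel Machines

Let $\mathcal H$ be the Hilbert space of $K$, assumed separable. Let $K(\mathbf x,\mathbf x)\le D^2$, so that $|f(\mathbf x)|\le D\|f\|$. The $\ell\ge2$ training points and a test point $(\mathbf x,y)$ are drawn independently from one distribution. The test point has index $0$. We use the error and the squared hinge loss,

$$\operatorname{err}(F)=\Pr\{yF(\mathbf x)\le0\}\ \le\ L(F)=E_{(\mathbf x,y)}\,(1-yF(\mathbf x))_+^2 .$$

The distribution is *separable with margin $\rho$* if some $f^*$ with $\|f^*\|\le1/\rho$ has $yf^*(\mathbf x)\ge1$ almost surely. "Worst case" refers to all kernels and separable distributions with $D^2/\rho^2\le k$. On such data the hard margin SVM is the function of least norm with all $y_if(\mathbf x_i)\ge1$. It satisfies $\sum_i\alpha_i=\|f\|^2\le1/\rho^2$.

The following result goes back to Vapnik and Chervonenkis. The form with the hinge loss follows from Theorem 5 of Raginsky and Recht (2026).

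**Theorem 2.1** *On separable data, the hard margin SVM trained on $m$ points satisfies*

$$E\operatorname{err}(f)\le E(1-yf(\mathbf x))_+\le\frac{k}{m+1}.$$

By convexity the same bound holds for fixed convex combinations of such machines. For an SVM ensemble $\sum_tc_tf^{(t)}$, Evgeniou et al. (2000, Corollary 2.2) bound the number of cross-validation errors by

$$EE_1+\sum_tc_t\,D_t^2/\rho_t^2.\tag{3}$$

Here $EE_1$ counts the training points with ensemble margin below 1, and $D_t,\rho_t$ are measured on machine $t$.

We now give a bound with no empirical term for the ensemble. Let $f_B$ be the machine trained on the points with indices in $B$. The *bagged machine* is

$$F_m=\binom\ell m^{-1}\sum_{B\subseteq\{1,\dots,\ell\},\ |B|=m}f_B .\tag{4}$$

Let $V=E\|f_B-Ef_B\|^2$ be the variance of one machine, and let $\hat L$ be its expected squared hinge loss on its own training points. For $0\le p<1$ put

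$$\Gamma(p)=\max_{j\ge1}\,jp^{\,j-1}.$$

Notice that $\Gamma(p)=1$ for $p\le1/2$.

**Theorem 2.2** *Let $1\le m<\ell$ and $p=(m-1)/(\ell-1)$. For any distribution, and any training rule that is symmetric in its $m$ points and has $E\|f_B\|^2<\infty$,*

$$\sqrt{E\,L(F_m)}\ \le\ \sqrt{\hat L}+\sqrt{\Gamma(p)\Big(1+\frac1\ell\Big)\frac{D^2V}{m}} .$$

The proof compares $F_m$ with an ensemble in which every machine has seen the test point. Let $G_m$ be the average of $f_{A\cup\{0\}}$ over all $A\subseteq\{1,\dots,\ell\}$ with $|A|=m-1$.

**Lemma 2.1** *Under the assumptions of theorem 2.2, $E\|G_m-F_m\|^2\le\Gamma(p)(1+1/\ell)V/m$.*

**Proof:** We use the decomposition of Hoeffding (1948), applied to each coordinate in an orthonormal basis of $\mathcal H$:

$$f_B=Ef_B+\sum_{\emptyset\ne J\subseteq B}h_J .$$

The term $h_J$ is a symmetric function of the points indexed by $J$, and this function is the same for all $J$ of a given size. Terms with different $J$ are orthogonal in expectation. If $v_j=E\|h_J\|^2$ for $|J|=j$, then $V=\sum_{j=1}^m\binom mjv_j$.

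Let $U_j$ be the average of $h_J$ over the $j$-subsets of $\{1,\dots,\ell\}$. Let $U_j^0$ be its average over the $j$-subsets of $\{0,\dots,\ell\}$ that contain $0$. Then

$$F_m=Ef_B+\sum_j\binom mjU_j,\qquad G_m=Ef_B+\sum_j\Big[\binom{m-1}jU_j+\binom{m-1}{j-1}U_j^0\Big].$$

Hence $G_m-F_m=\sum_j\binom{m-1}{j-1}(U_j^0-U_j)$. By orthogonality,

$$E\|G_m-F_m\|^2=\sum_{j=1}^m\binom{m-1}{j-1}^2\Big[\binom{\ell}{j-1}^{-1}+\binom\ell j^{-1}\Big]v_j .$$

The bracket equals $(1+1/\ell)\binom{\ell-1}{j-1}^{-1}$. Moreover,

$$\binom{m-1}{j-1}=\frac jm\binom mj,\qquad \binom{m-1}{j-1}\Big/\binom{\ell-1}{j-1}=\prod_{i=1}^{j-1}\frac{m-i}{\ell-i}\le p^{\,j-1}.$$

So the sum is at most $\frac{1+1/\ell}{m}\sum_jjp^{\,j-1}\binom mjv_j$, which proves the lemma. $\square$

**Proof of theorem 2.2:** We have

$$(1-yF_m(\mathbf x))_+\le(1-yG_m(\mathbf x))_++D\|G_m-F_m\| .$$

The test point is a training point of every machine in $G_m$. By convexity and symmetry, $E(1-yG_m(\mathbf x))_+^2\le\hat L$. Minkowski's inequality and lemma 2.1 complete the proof. $\square$

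For the hard margin SVM the variance is controlled by the margin.

**Lemma 2.2** *On separable data, the hard margin SVM has $\hat L=0$ and $V\le1/(4\rho^2)$.*

**Proof:** The first claim holds by definition. The machine $f_B$ is the point of least norm in a convex set that contains $f^*$, so $\langle f_B,f^*-f_B\rangle\ge0$. This is the same as $\|f_B-f^*/2\|\le\|f^*\|/2$. Therefore $V\le E\|f_B-f^*/2\|^2\le1/(4\rho^2)$. $\square$

**Corollary 2.1** *On separable data, bagged hard margin SVMs with $m\le(\ell+1)/2$ satisfy*

$$E\operatorname{err}(F_m)\le E\,L(F_m)\le\Big(1+\frac1\ell\Big)\frac{D^2V}{m}\le\Big(1+\frac1\ell\Big)\frac{k}{4m}.\tag{5}$$

*For odd $\ell$ and $m=(\ell+1)/2$ the right hand side is $k/(2\ell)$.*

Inequality (5) gives one answer to the question about variance. It bounds the *whole* error of the ensemble, including its bias, by the variance of one member in the norm of $\mathcal H$. This variance can be estimated without bias by $\frac12\|f_B-f_{B'}\|^2$ for disjoint $B,B'$.

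The bound also extends to several kernels. Suppose the data are separable for each kernel $K^{(t)}$, with radius $D_t$ and margin $\rho_t$. By convexity of $L$, a fixed convex combination of the bagged machines satisfies (5) with $k$ replaced by $\sum_tc_tD_t^2/\rho_t^2$.

The closest earlier result is the stability theorem for bagging in Hilbert spaces of Soloff, Barber and Willett (2024, Theorem 6), which holds for every fixed data set. Together with the ball in the proof of lemma 2.2, it would give the last bound in (5) with an extra factor $(1-m/(\ell+1))^{-1}$. That bound is never below $k/\ell$. Lemma 2.1 removes the factor by using the randomness of the data as well as that of the subsamples.

Hoeffding's decomposition is a standard tool for bagging (Buja & Stuetzle, 2006). Hanneke and Kontorovich (2026) use the variance of the SVM solution, and the gap between its means with and without a given point, in their analysis of a single machine.

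## 3. A Matching Example

We now show that the constant $1/4$ cannot be improved. The example rests on a known effect: in high dimension an SVM can assign every new point to the larger class (Hall, Marron & Neeman, 2005). We prove that the effect occurs for all machines (2) at once, and that it matches (5).

**Theorem 3.1** *For every $0<\epsilon<1$ there is a $k_0$ with the following property. Let $k\ge k_0$, let $4k/\epsilon\le m\le\ell$, and let $K$ be a Gaussian kernel of any width. Then in some dimension there is a separable distribution with $D^2/\rho^2\le k$ for which the following holds. Choose $T$ subsamples independently of the data, each with between $m/2$ and $m$ distinct indices. With probability at least $1-\epsilon$,*

$$\operatorname{err}\Big(\sum_{t=1}^Tc_tf^{(t)}\Big)\ \ge\ (1-\epsilon)^2\,\frac k{4m}$$

*in each of these two cases:*

*(a) $T\le e^{\epsilon^2k/64}$, and the $f^{(t)}$ are any machines (2) with kernel $K$ trained on these subsamples. Their cost functions, their constants $C$ and the coefficients $c_t\ge0$ may all depend on the data.*

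*(b) $T$ is arbitrary, the $f^{(t)}$ are hard margin SVMs with kernel $K$, and the $c_t$ are fixed convex coefficients.*

Put $a=k^{-1/2}$ and $\lambda=1-a-a^2$. Take $M\ge\ell^2/\epsilon$ points of each label, of the form $\mathbf x_i=r\mathbf e_i+r'y_i\mathbf e_0$ with orthonormal $\mathbf e_0,\dots,\mathbf e_{2M}$. The squared distance is $2r^2$ within a class and $2r^2+4r'^2$ between classes. We can therefore choose $r$ and $r'$ so that

$$K_{ij}=a+a^2y_iy_j+\lambda\,\mathbf 1\{i=j\}.\tag{6}$$

Here $D=1$. The function $f^*=(\lambda+2Ma^2)^{-1}\sum_iy_iK(\mathbf x_i,\cdot)$ has $y_if^*(\mathbf x_i)=1$ at all $2M$ points, and

$$\|f^*\|^2=\frac{2M}{\lambda+2Ma^2}\le k .$$

The distribution gives the positive class probability $\pi=(1-\epsilon)k/(4m)$ and is uniform within each class.

The proof of the theorem is based on the following lemma.

**Lemma 3.1** *Train a machine (2) on $N_+$ positive and $N_-\ge\max\{N_+,1\}$ negative points of the example, all distinct. Let $A_+$ and $A_-$ be the sums of its coefficients over the two classes. Then*

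$$A_+\le\theta A_-,\qquad\theta=\frac{2a+\lambda/N_-}{2a+\lambda/N_+},$$

*where $\theta=0$ if $N_+=0$.*

**Proof:** Let $u_i=y_if(\mathbf x_i)$. We first show that $\alpha_i>\alpha_j$ implies $u_i\le u_j$. Move a small amount $\eta>0$ from $\alpha_i$ to $\alpha_j$. The constraints still hold, and $\sum S(\alpha_i)$ does not decrease, because $S$ is concave. The quadratic part of the objective changes by $\eta(u_i-u_j)+O(\eta^2)$. Optimality therefore gives $u_i\le u_j$.

Assume $N_+\ge1$. Let $i$ be the positive point with the largest coefficient and $j$ the negative point with the smallest. We claim that

$$\lambda A_+/N_++2aA_+\ \le\ \lambda A_-/N_-+2aA_- .\tag{7}$$

If $\alpha_i\le\alpha_j$, then $A_+/N_+\le A_-/N_-$. Hence also $A_+\le A_-$, and (7) follows. Otherwise $u_i\le u_j$. By (6),

$$u_i-u_j=\lambda(\alpha_i-\alpha_j)+2a(A_+-A_-),$$

and (7) follows from $\alpha_i\ge A_+/N_+$ and $\alpha_j\le A_-/N_-$. Rearranging (7) gives the lemma. $\square$

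**Proof of theorem 3.1:** With probability at least $1-\epsilon/2$ the training points are distinct. Call a subsample *good* if $N_+\le(1-\epsilon/2)k/4$. The count $N_+$ is binomial with mean at most $(1-\epsilon)k/4$. By Bernstein's inequality, a given subsample is bad with probability at most $e^{-\epsilon^2k/32}$.

A good subsample has $N_-\ge m/2-k/4\ge7k/(4\epsilon)$. Thus $1/N_-\le4\epsilon a^2/7$, and $1/N_+\ge4(1+\epsilon/2)a^2$. When the training points are distinct, lemma 3.1 applies with

$$\theta\le\frac{1+2\lambda\epsilon a/7}{1+2\lambda(1+\epsilon/2)a}=1-\Big(2+\frac{5\epsilon}7\Big)a+O(a^2).$$

Let $\mathbf x$ be a positive point outside the training set. By (6), a machine with a good subsample satisfies, for $k$ large,

$$f(\mathbf x)=(a+a^2)A_+-(a-a^2)A_-\le a\big[(1+a)\theta-(1-a)\big]A_-\le-\frac{\epsilon A_-}{2k}.\tag{8}$$

Such points $\mathbf x$ have total probability at least $(1-\ell/M)\pi\ge(1-\epsilon)\pi$. It remains to show that the ensemble errs on all of them. We take $k_0$ so large that $e^{-\epsilon^2k/64}\le\epsilon/2$.

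In case (a), all subsamples are good with probability at least $1-e^{-\epsilon^2k/64}$. Then (8) applies to every machine, and so to every nonnegative combination.

In case (b), let $\beta$ be the sum of the $c_t$ over the bad subsamples. By Markov's inequality, $\beta\le e^{-\epsilon^2k/64}$ with probability at least $1-e^{-\epsilon^2k/64}$. A hard margin SVM has $1\le\|f\|^2=A_++A_-\le k$. For a good subsample this gives $A_-\ge1/2$, and for a bad one it gives $f(\mathbf x)\le\sqrt k$. So the output of the ensemble is at most

$$-(1-\beta)\frac{\epsilon}{4k}+\beta\sqrt k,$$

which is negative for $k$ large. $\square$

The errors are not caused by ties: the inequality in (8) gives $f(\mathbf x)<0$ unless the machine is identically zero. Case (a) also holds, by the same argument, for votes of the signs of the machines. Combining case (b) with (5) gives the exact constant.

**Corollary 3.1** *Let $k\to\infty$ and $m/k\to\infty$, with $m\le(\ell+1)/2$. Then the worst-case expected error of the bagged hard margin SVM $F_m$ is*

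$$(1+o(1))\,\frac k{4m}.$$

Notice also that the empirical term in (3) cannot be dropped. In the example the geometric term is at most $k$. The expected number of cross-validation errors is about $k\ell/(4m)$, which is much larger when $m\ll\ell$.

## 4. Ensembles of Few Machines

The average (4) uses all subsamples. We now show that few machines are enough to reach the same constant.

**Theorem 4.1** *Let the data be separable, and let $1\le n\le m\le(\ell+1)/2$. For each of $T$ hard margin SVMs, independently draw a size uniformly from $\{n,\dots,m\}$, and then a uniformly random subsample of that size. The average $F$ of these machines satisfies*

$$E\,L(F)\le\Bigg(\sqrt{\Big(1+\frac1\ell\Big)\frac k{4n}}+\frac kn\Bigg)^2+\frac kT\min\Big\{\frac1{m-n+1},\ \frac{1+\sqrt k}{n}\Big\}.$$

Write $r_B=(1-yf_B(\mathbf x))_+$. We need two known facts (compare Zhang, 2003; Raginsky & Recht, 2026), and we include their proofs.

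**Lemma 4.1** *For hard margin SVMs on separable data and $B\subseteq\{1,\dots,\ell\}$:*

*(i) $\sum_{i\in B}\|f_B-f_{B\setminus\{i\}}\|\le D/\rho^2$.*

*(ii) $yf_{B\cup\{0\}}(\mathbf x)\ge\max\{1,yf_B(\mathbf x)\}$ and $r_B^2\le D^2(\|f_{B\cup\{0\}}\|^2-\|f_B\|^2)$.*

**Proof:** (i) Put $f=f_B$, $g=f_{B\setminus\{i\}}$ and $\phi_j=y_jK(\mathbf x_j,\cdot)$. If $j\ne i$ and $\alpha_j>0$, then $\langle f,\phi_j\rangle=1\le\langle g,\phi_j\rangle$. Hence $\langle g-f,f-\alpha_i\phi_i\rangle\ge0$. Also $\langle g,f-g\rangle\ge0$, because $f$ is feasible for the smaller problem. Adding the two inequalities gives

$$\|f-g\|^2\le\alpha_i\langle f-g,\phi_i\rangle,$$

so $\|f-g\|\le\alpha_iD$. Now sum over $i$.

(ii) If $yf_B(\mathbf x)\ge1$, adding the test point does not change the machine. Otherwise its margin becomes at least 1. This proves the first claim and gives $r_B\le D\|f_{B\cup\{0\}}-f_B\|$. The second claim follows from $\langle f_B,f_{B\cup\{0\}}-f_B\rangle\ge0$. $\square$

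**Proof of theorem 4.1:** Let $\bar r_j$ be the average of $r_B$ over the subsamples of size $j$. For $i\in B$ and $A=B\setminus\{i\}$, lemma 4.1(ii) gives

$$yf_{A\cup\{0\}}(\mathbf x)-yf_B(\mathbf x)\ \ge\ \max\{1,yf_A(\mathbf x)\}-yf_B(\mathbf x)\ \ge\ r_B-D\|f_B-f_A\| .$$

Average over $i$ and $B$, and use lemma 4.1(i). We get $\bar r_j\le D\|G_j-F_j\|+k/j$. By lemmas 2.1 and 2.2, for $n\le j\le m$,

$$\sqrt{E\bar r_j^2}\le\sqrt{(1+1/\ell)k/(4n)}+k/n.\tag{9}$$

Given the data and the test point, the residuals $r^{(1)},\dots,r^{(T)}$ of the machines are independent and identically distributed. Their mean $\bar r$ is the average of $\bar r_n,\dots,\bar r_m$, so it also satisfies (9). Since $(1-yF(\mathbf x))_+\le\frac1T\sum_tr^{(t)}$,

$$E\,L(F)\le E\bar r^2+\frac1TE(r^{(1)})^2 .$$

It remains to bound the last expectation. First, $r^{(1)}\le1+\sqrt k$, so theorem 2.1 bounds it by $(1+\sqrt k)k/n$. Second, the sum over the sizes $n,\dots,m$ of the expected bounds in lemma 4.1(ii) telescopes to at most $k$. This bounds it by $k/(m-n+1)$. $\square$

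Suppose $k\ll m$. Ordinary bagging, with $n=m$, attains the constant $1/4$ once $T\gg\sqrt k$. If the sizes vary slightly, with $m-n+1=\lceil m/\sqrt T\rceil$ and $T\ge4$, the bound becomes

$$\frac k{4m}\Big(1+O\big(T^{-1/2}+(k/m)^{1/2}\big)\Big).$$

Together with theorem 3.1(a), this identifies an optimal ensemble.

**Corollary 4.1** *Let $k$, $m/k$ and $T$ tend to infinity, with $\log T=o(k)$ and $m\le(\ell+1)/2$. Consider all ensembles of $T$ machines (2) that use the given kernel, have data-independent subsamples of size between $m/2$ and $m$, and have fixed or learned nonnegative coefficients. The least worst-case expected error among them is $(1+o(1))k/(4m)$. It is attained by hard margin SVMs with equal coefficients.*

## 5. Larger Subsamples

For subsamples of more than half of the data, the factor $\Gamma$ in theorem 2.2 exceeds 1. For the squared hinge loss this reflects a real change. Define

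$$\gamma(p)=\sup_{s>0}\frac{s\,e^{ps}}{e^s-1}.$$

**Theorem 5.1** *Let $k\to\infty$, $m/k\to\infty$ and $m/\ell\to p\in(0,1]$. Let $W$ be the worst case of $E\,L(F_m)$ for hard margin SVMs. Then*

$$\liminf\frac{4mW}k\ge\gamma(p),\qquad\text{and, if }p<1,\qquad\limsup\frac{4mW}k\le\Gamma(p).$$

**Proof:** The upper bound follows from theorem 2.2 and lemma 2.2.

For the lower bound fix $s>0$. Put $q=e^{-s}$, and define $b>-1$ by $1+b=q/(1-q)$. Take $d$ *rare* positive points, each of probability $s/m$, with $K_{ii}=1$ and $K_{ij}=\tau=b/(d+b)$ for $i\ne j$. This matrix has eigenvalues $d/(d+b)$ and $d(1+b)/(d+b)$, so it is positive definite. The remaining probability goes to one point of unit norm that is orthogonal to the rare points.

The least-norm separator has squared norm $1+(d+b)/(1+b)$. Choose the largest $d$ for which this is at most $k$. Then $d/k\to q/(1-q)$, and $ds<m$ eventually.

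If a subsample $B$ contains $N_B$ distinct rare points, each gets total coefficient $1/(1-\tau+N_B\tau)$. So $1-f_B$ is $0$ at the rare points that are present. At those that are absent it equals

$$R_B=\frac{1-\tau}{1-\tau+N_B\tau}=\frac1{1+bN_B/d}>0 .$$

The events that different rare points are present are negatively correlated, so $N_B/d\to1-q$ in probability. Hence $R_B$, which is bounded by $\max\{1,1/(1+b)\}$, tends in probability to $1/(2q)$.

Let $B,B'$ be independent random subsamples, and let $\Omega$ be the event that neither contains a given rare point. The loss on the rare points gives

$$E\,L(F_m)\ \ge\ \frac{ds}m\,E\big[R_BR_{B'}\mathbf 1_\Omega\big].$$

By Jensen's inequality,

$$\Pr(\Omega)=E(1-s/m)^{|B\cup B'|}\ge(1-s/m)^{2m-m^2/\ell}\to q^{2-p}.$$

Therefore

$$\liminf\frac{4mW}k\ \ge\ 4s\cdot\frac q{1-q}\cdot\frac{q^{2-p}}{4q^2}=\frac{s\,e^{ps}}{e^s-1},$$

which proves the theorem. $\square$

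For small $s$ the last expression is $1+(p-\frac12)s+O(s^2)$. So $\gamma(p)>1$ for every $p>1/2$, and the bound $(1+o(1))k/(4m)$ on the squared hinge loss holds *exactly* up to $p=1/2$.

The two bounds also agree as $p\to1$. Taking $s=1/(1-p)$ gives $\gamma(p)\ge1/(e(1-p))$, while $\Gamma(p)\le1/(ep\ln(1/p))$. At $p=1$ we have $\gamma(1)=\infty$.

## 6. Ensembles versus Single Machines

We first recall the classical lower bound (see Devroye et al., 1996, Chapter 14). Take $d=\lfloor k\rfloor-1\le\ell$ orthonormal points of probability $1/\ell$ each, and put the remaining probability on one further orthonormal point. Among the first $d$ points, those missing from the training set have expected probability

$$\frac d\ell\Big(1-\frac1\ell\Big)^\ell\approx\frac k{e\ell}.$$

Every machine (1) vanishes on them. If the labels are random, every learner errs on half of them on average.

A single SVM trained on $m$ points therefore has worst-case error at least about $k/(em)$. By corollary 3.1, bagging such machines strictly improves the worst case, by a factor between $4/e$ and $4$.

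For the squared hinge loss, bagging also improves on the SVM trained on *all* the data, and by an unbounded factor. Half-sample bagging has loss at most about $k/(2\ell)$. By theorem 5.1 with $m=\ell$, the single machine has no bound of the form $ck/\ell$.

Finally, the bound on $L$ allows us to gain another factor of two by randomizing the prediction.

**Corollary 6.1** *Let the data be separable, let $\ell$ be odd, and let $F_m$ be the bagged hard margin SVM with $m=(\ell+1)/2$. Predict $+1$ with probability $\frac12+F_m(\mathbf x)$, truncated to $[0,1]$. The expected error of this classifier is at most $k/(4\ell)$.*

**Proof:** At margin $u=yF_m(\mathbf x)$ the probability of error is at most $(\frac12-u)_+\le\frac12(1-u)_+^2$. Now use (5). $\square$

The best earlier guarantee that we know is $k/(2\ell)$. It follows by applying the same rounding to an SVM trained on a sample of random size, using the telescoping sum in lemma 4.1(ii).

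That constant is the limit of cross-validation bounds that depend only on $k$ and hold for every training set. If each of the $d$ orthonormal points occurs exactly once and has a random label, every learner makes $d/2$ cross-validation errors on average. Corollary 6.1 goes below this limit by a factor of two.

*Table 1. Worst-case performance on separable data, in units of $k/\ell$, as $k\to\infty$ and $\ell/k\to\infty$. Bold entries are proved in this paper.*

| Learner | Error | Squared hinge loss |
|---|---|---|
| Hard margin SVM on all the data | between $1/e$ and $1$ | **unbounded** |
| Bagged hard margin SVMs, $m/\ell\to p\in(0,1/2]$ | **exactly $1/(4p)$** | **exactly $1/(4p)$** |
| Best randomized learner | between $1/(2e)$ and **1/4** | – |

## 7. Conclusions

We determined how far the radius-margin bound can be improved for SVMs bagged on subsamples of at most half of the data. For separable data and machines without a separate threshold, the main findings are these:

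1. The error of bagged hard margin SVMs is bounded by the variance of one machine. When $1\ll k\ll m$, its worst case is asymptotically $k/(4m)$.

2. With the same kernel, comparable subsample sizes and subexponentially many machines, no concave cost function, regularization or nonnegative coefficients improve this constant.

3. For the squared hinge loss, the bound holds up to a subsample fraction of one half and fails beyond it.

4. Half-sample bagging halves the classical guarantee for the SVM, and its randomized version is asymptotically within a factor $e/2$ of optimal.

Several questions remain. We have not shown that bagging has smaller worst-case *classification* error than the SVM trained on all the data, since the constant of that machine is known only to lie between $1/e$ and $1$. For classification error, the formula $k/(4m)$ fails when $m/\ell$ tends to a limit above $e/4$, by the example of section 6, and we do not know what happens between $1/2$ and $e/4$. The best constant over all learners lies between $1/(2e)$ and $1/4$ and is also open. Finally, our results do not cover an unregularized threshold, and the lower bound does not cover negative combining coefficients.
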